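\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On Nearly Tight Approximation of Proactive and Retention-Aware Caching with Heterogeneous User Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retention-aware caching decides which contents mobile helpers store, and for how long, so as to minimize downloading plus storage cost. Ahani and Yuan solved this problem in polynomial time for equal contact rates, cache sizes, and content sizes, and left the unequal cases open. We treat all three. Let $\Lambda$ be the largest mean number of contacts of a requester--helper pair per slot, $\sigma$ the largest difference in this mean between two helpers of one requester, and $d$ the largest number of distinct rate profiles among the requesters of one content. Put $B=\Lambda+\sigma\sqrt d$. For unit-size contents and arbitrary cache sizes, we give a deterministic algorithm, polynomial in real arithmetic, that is exact if $\sigma=0$ and otherwise has ratio $\cosh(O(B\ln(2+1/B)))$. The ratio does not depend on the numbers of helpers, contents, or slots. For every $\sigma>0$, a ratio of $\cosh(\Omega(B))$ is NP-hard, so the bounds match up to a constant in the exponent when $B\ge1$. For unequal content sizes, the guarantees hold if each cache may overflow by less than the largest content size. Without overflow, no ratio depending only on $\Lambda$, $\sigma$, and $d$ is possible unless P${}={}$NP.
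\end{abstract}

\section{Introduction}

Vehicles that carry copies of popular contents can serve each other when they meet, and thereby spare the backhaul. Keeping a copy has a price, for instance in rent or memory wear. An operator must therefore choose both the placement of the copies and their retention times. The works in \cite{SA17,SB17} optimized retention times for stationary caches. The studies in \cite{Femto,Wang17} left storage cost out and obtained constant-factor guarantees for the saving due to caching, the latter under user mobility. Such a guarantee gives no ratio for the cost that remains. The authors of \cite{Deng18} minimized downloading cost under pair-dependent contact rates. They proved NP-hardness and assessed their algorithms numerically against a lower bound.

Ahani and Yuan \cite{AY19} combined retention with mobility in the proactive retention-aware caching optimization (PRACO) problem. Their main theorem states that dynamic programming finds a global optimum in polynomial time. It assumes one contact rate, one cache size, and one content size, and they named the removal of these three assumptions as future work. We know of no earlier approximation ratio for the total cost in that general model.

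We describe its complexity by the number $B=\Lambda+\sigma\sqrt d$, whose ingredients are defined in Section~\ref{sec:model}. The contributions are the following.

\begin{itemize}
\item For unit-size contents, arbitrary cache sizes, and demands and storage prices that vary freely over time, we give a polynomial-time algorithm (Theorem~\ref{thm:main}) such that
\begin{itemize}
\item it is exact if the contact rate depends only on the requester ($\sigma=0$), which includes the theorem of \cite{AY19};
\item for arbitrary contact rates, its ratio is $e^{O(B)}$ when $B\ge1$ and $1+O(B^2\ln^2(2/B))$ when $B<1$.
\end{itemize}
\item For all $0<\sigma\le\Lambda$ and $d\ge1$, we prove that a ratio of $\cosh(\Omega(B))$ is NP-hard (Theorem~\ref{thm:hard}). The logarithm of our ratio is thus optimal up to a constant for $B\ge1$, and up to $O(\ln^2(2/B))$ for $B<1$. The hardness does not vanish as $\sigma\to0$, so arbitrarily small differences in the rates already rule out an approximation scheme unless P${}={}$NP.
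\item For unequal content sizes, the same guarantees hold with an overflow of less than the largest content size per cache. If overflow is forbidden, a ratio of $e^{\Omega(\Lambda\sqrt C)}$ for $C$ contents is NP-hard even when $d=1$ (Theorem~\ref{thm:sizes}).
\end{itemize}

The algorithm rounds a convex relaxation with tools from discrepancy theory. The factor $\sqrt d$ is of the type found by Spencer \cite{Spencer}, and our potential argument adapts that of Levy, Ramadas, and Rothvoss \cite{LRR}. Walking inside a matroid polytope, with steps scaled to the fractional values, is an idea of Bansal and Nagarajan \cite{BN}. Rounding with both zero mean and bounded error was developed in \cite{Bansal19}, and content sizes are handled as in \cite{ST}. The main obstacle here is time, because one decision affects up to $dT$ sums over $T$ slots. A direct use of the recent algorithm for the Koml\'os problem \cite{GFL} would give an error of order $\sqrt{dT}$, even with the capacities ignored. We remove $T$ by lengthening some retention times during the rounding, in such a way that storage grows by only a small factor in every slot. The lower bounds build on a reduction from \cite{LST} and on the Hadamard amplification of \cite{CNN}.

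\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}

There are $R$ requesters, $H$ helpers, $C$ contents, and $T$ slots of duration $\delta$. Helper $h$ has cache size $s_h$. Content $c$ has size $b_c$, with $b_1\ge\dots\ge b_C>0$. The expected number of requests of requester $r$ for content $c$ in slot $t$ is $w_{rct}\ge0$. Caches are filled before the first slot, and a discarded copy does not return.

Requester $r$ meets helper $h$ according to a Poisson process of rate $\lambda_{rh}\ge0$, independently over the pairs. We call $a_{rh}=\lambda_{rh}\delta$ the \emph{intensity} of the pair, and put
\[
\Lambda=\max_{r,h}a_{rh},\qquad \sigma=\max_{r,h,h'}(a_{rh}-a_{rh'}).
\]
Let $d\ge1$ bound, for each content, the number of distinct vectors $(a_{rh})_h$ among the requesters with positive demand for it. One can always take $d\le R$. Write
\[
a_{rh}=a_r+\sigma v^r_h,\quad a_r=\min_h a_{rh},\quad v^r\in[0,1]^H,
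\]
with $v^r=0$ if $\sigma=0$. Denote by $V_c$ the set of vectors $v^r$ of the requesters with positive demand for $c$, so $|V_c|\le d$.

\subsection{Cost Model}

An \emph{option} $i$ consists of a helper $h(i)$, a content $c(i)$, and a retention time $\tau(i)\in\{1,\dots,T\}$. Setting $x_i=1$ means that the helper keeps the content in slots $1,\dots,\tau(i)$. For $v\in\mathbb R^H$, we write $v_i=v_{h(i)}$ and define
\[
L_{ct}(v)=\sum_{i:\,c(i)=c,\ \tau(i)\ge t}v_ix_i,\qquad n_{ct}=L_{ct}(\one).
\]
Thus $n_{ct}$ counts the copies of $c$ in slot $t$. Each of them costs $f_{ct}\ge0$. A request costs one unit if the requester meets no helper holding the content during the slot. Hence
\begin{equation}\label{eq:cost}
\Cost(x)=\sum_{r,c,t}w_{rct}e^{-a_rn_{ct}-\sigma L_{ct}(v^r)}+\sum_{c,t}f_{ct}n_{ct}.
\end{equation}

\subsection{Problem Formulation}

Let $I_{hc}$ be the set of options with helper $h$ and content $c$, and let $x(I)=\sum_{i\in I}x_i$. Heterogeneous PRACO is the problem
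\begin{subequations}\label{eq:prob}
\begin{align}
\min_x\quad&\Cost(x)\\
\text{s.t.}\quad&\textstyle\sum_c b_c\,x(I_{hc})\le s_h\quad\forall h,\label{eq:cap}\\
&x(I_{hc})\le1\quad\forall h,c,\label{eq:once}\\
&x_i\in\{0,1\}\quad\forall i.\label{eq:int}
\end{align}
\end{subequations}
Its optimal value is $\OPT$. The \emph{relaxation} replaces \eqref{eq:int} by $x\ge0$ and is a convex program.

The model of \cite{AY19} has $b_c=1$, $s_h=s$, $a_{rh}=\lambda\delta$, $w_{rct}=w_{rc}$, and $f_{ct}=\alpha f(t)$ with $f$ increasing. There the caches are pooled into one of size $sH$. This is equivalent to \eqref{eq:cap}, because the at most $H$ copies of each content can be dealt to the helpers cyclically.

A solution is \emph{admissible} if it satisfies \eqref{eq:once} and \eqref{eq:int}, and every helper $h$ stores a volume less than $s_h+b_1$. For unit-size contents we take the $s_h$ to be integers, and admissible then means feasible. The benchmark $\OPT$ always uses the true capacities.

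The numbers $w_{rct}$, $f_{ct}$, $b_c$, $s_h$, and $e^{-a_{rh}}$ are rational inputs. Running times count operations on real numbers. As in \cite{LRR}, elementary functions and symmetric eigendecompositions are taken as available.

\section{Problem Analysis}

We first replace the capacities by counting constraints. This settles the case $\sigma=0$. We then develop the rule that controls the rounding error when $\sigma>0$.

Let $\bar x$ be feasible for the relaxation. A bar will mark any quantity evaluated at $\bar x$. Put $J_{hc}=I_{h1}\cup\dots\cup I_{hc}$ and
\[
P=\{x\ge0:\ x(I_{hc})\le1,\ x(J_{hc})\le\lceil\bar x(J_{hc})\rceil\ \ \forall h,c\}.
\]
Then $\bar x\in P$. The sets $I_{hc}$ and $J_{hc}$ form a laminar family, that is, any two are disjoint or nested.

\begin{lemma}\label{lem:P}
Every integer point of $P$ is admissible. If $x\in P$ has $n$ fractional coordinates, there are at most $n/2$ homogeneous linear equations such that any direction that satisfies them, and is supported on these coordinates, keeps all tight constraints of $P$ tight.
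\end{lemma}

\begin{proof}
With $b_{C+1}=0$, helper $h$ stores the volume $\sum_c(b_c-b_{c+1})x(J_{hc})$. As $x(J_{hc})<\bar x(J_{hc})+1$, this is less than $s_h+b_1$.

For each tight set of the family, collect its fractional coordinates that lie in no smaller tight set. These collections are disjoint, and each has an integer sum. A nonempty one thus has at least two members. It suffices to require that the direction sums to zero on each of them.
\end{proof}

\begin{lemma}\label{lem:exact}
If $\sigma=0$, an admissible solution of cost at most $\OPT$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
The cost is now a sum of convex functions of the single quantities $n_{ct}$. Replace each function by its piecewise linear interpolation at $0,1,\dots,H$. The relaxation becomes a linear program of value at most $\OPT$. Let $\bar x$ solve it, and intersect $P$ with the constraints $\lfloor\bar n_{ct}\rfloor\le n_{ct}\le\lceil\bar n_{ct}\rceil$. The resulting polytope contains $\bar x$, and the interpolated cost is affine on it.

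The sets of options that define the $n_{ct}$ form a second laminar family. The incidence matrix of the union of two laminar families is totally unimodular \cite[Ch.~41]{Sch}. An optimal vertex is therefore integral. Its true cost equals its interpolated cost, and it is admissible by Lemma~\ref{lem:P}.
\end{proof}

For $\sigma>0$ we round gradually. A \emph{move} replaces $x$ by $x+y$, where $y$ vanishes on the integral coordinates and all values stay in $[0,1]$. A \emph{block} is an ordered list of options. Before each move, a \emph{rule} for a block prescribes homogeneous linear equations for the part of $y$ in the block, and a bound on the Euclidean norm of that part. The bound is called the radius and may be infinite. A move that attains it is \emph{full}.

The next lemma holds for every sequence of moves obeying the rule. This will allow all contents to be rounded together, although they compete for the same caches.

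\begin{lemma}\label{lem:rule}
Consider a block whose initial values sum to at most $m$, where $m\ge d$, and a set $V$ of at most $d$ vectors with entries in $[0,1]$. There is a polynomial-time rule that prescribes fewer than $n/2$ equations whenever the block has $n\ge1$ fractional coordinates, and has the following property. After any sequence of moves obeying it, the total displacement $z$ of the block satisfies $|\sum_iz_i|\le60$ and
\[
\Big|\sum_{i\in I}v_iz_i\Big|=O\Big(\sqrt d\ln\frac{2m}{d}\Big),\quad
\Big|\sum_{i\in I}z_i\Big|=O(\ln 2m)
\]
for every prefix $I$ and every $v\in V$. The number of full moves is at most eight times the length of the block.
\end{lemma}

\begin{proof}
The rule works in phases. A phase starts with $k\ge60$ fractional coordinates and ends as soon as at most $k/2$ remain. If fewer than $60$ are left when a phase is due to start, nothing more is prescribed. This last stage changes each sum in the statement by at most $60$.

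\emph{The rule in one phase.} Restrict all vectors to the $k$ coordinates of the phase, numbered $1,\dots,k$ in block order, and let $x^0$ be their starting values. A \emph{$j$-interval} is a subset of $\{1,\dots,k\}$ of the form $\{qj+1,\dots,(q+1)j\}$ with $q$ an integer. Let $g$ be the power of two with $25d\le g<50d$, and put
\[
\ell=\lfloor k/25\rfloor,\qquad u=\min\{1,25m/k\}.
\]
For each power of two $j<g$, each $j$-interval $I$, and each $v\in V$, form two test vectors $p=\pm v|_I/\sqrt j$, where $v|_I$ is $v$ with zeros outside $I$. Then $\|p\|\le1$. Give $p$ the weight
\[
W_p=(j/g)^2\exp\big(\langle p,x-x^0\rangle/u\big).
\]
Put $\Phi=\sum_pW_p$ and $\Gamma=\sum_pW_p\,pp^{\mathsf T}$. The radius is $u$, and $y$ is required to
\begin{enumerate}
\item vanish on the $\ell$ largest coordinates of $x$;
\item sum to zero on every $25$-interval;
\item be orthogonal to $v|_I$ for all $v\in V$ and all $g$-intervals $I$;
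\item be orthogonal to the $\ell$ heaviest test vectors;
\item be orthogonal to $\ell$ leading orthonormal eigenvectors of $\Gamma$;
\item be orthogonal to $\one$, to $x$, and to $\sum_pW_p\,p$.
\end{enumerate}
These are at most $5(k/25)+3\le k/4<n/2$ equations. By 6), the sum of the block is unchanged during the phases, which proves $|\sum_iz_i|\le60$.

\emph{Length of the moves.} By 1), a coordinate that is about to move is at most $\min\{1,m/(\ell+1)\}\le u$. Hence every coordinate that has moved in the phase has stayed in $[0,2u]$ throughout it. As $y\perp x$, the moves of the phase satisfy
\begin{equation}\label{eq:energy}
\sum\|y\|^2=\|x\|^2-\|x^0\|^2\le4ku^2.
\end{equation}
So the phase has at most $4k$ full moves. The bound on their total follows, because $k$ at least halves from phase to phase.

\emph{The weights.} Initially,
\[
\Phi\le\sum_j 2d\,\frac kj\,\frac{j^2}{g^2}\le\frac{2dk}{g}\le\frac{2k}{25}.
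\]
The matrix $\Gamma$ is positive semidefinite with trace at most $\Phi$. So 5) gives $y^{\mathsf T}\Gamma y\le25\Phi\|y\|^2/k$. We have $|\langle p,y\rangle|\le u$, and $e^s\le1+s+s^2$ for $|s|\le1$. The linear terms cancel by 6), so a move multiplies $\Phi$ by at most $1+25\|y\|^2/(ku^2)$. By \eqref{eq:energy}, $\Phi\le2e^{100}k/25$ throughout the phase.

By 4), a weight that changes is at most $\Phi/(\ell+1)\le2e^{100}$ before the move, and it grows by a factor of at most $e$. All weights start below one, so none ever exceeds $e^{102}$. Using both signs and $\ln s\le4s^{1/4}$, we obtain for every $j$-interval $I$ that carries test vectors
\begin{align*}
\Big|\sum_{i\in I}v_i(x_i-x^0_i)\Big|&\le u\sqrt j\,\big(102+2\ln(g/j)\big)\\
&\le110\,u\,(jg)^{1/4}.
\end{align*}

\emph{The prefixes.} A prefix is a disjoint union of $g$-intervals and at most one $j$-interval for each power of two $j<g$ with $j\le k$. By 3), its $v$-weighted sum changes in the phase by
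\[
O\big(u\,(g\min\{k,g\})^{1/4}\big).
\]
The phases with $k\le g$ contribute a geometric series of sum $O(\sqrt g)$. So do those with $k\ge25m$, whose radii sum to at most $2$. There are at most $1+\log_2(m/d)$ other phases, each contributing $O(\sqrt g)$. This proves the weighted bound.

By 2), the plain sum of a prefix changes in a phase by at most $24\cdot2u$. The radii of all phases sum to $O(\ln2m)$, which completes the proof.
\end{proof}

\section{The Overall Algorithm and Optimality}

\subsection{Rounding with Extended Retention}

Order the options of a content by nonincreasing retention time. Each slot then corresponds to a prefix, so Lemma~\ref{lem:rule} applies. Its error, however, grows with the number of copies. We therefore apply it to the longest-lived copies only. The others are in use only when many copies are stored, and then a few extra copies are affordable.

Fix $\eps\in(0,1]$ and put $m=9d/\eps^2$. For a content $c$, let $\mu_i$ be the sum of $\bar x$ over the options that precede $i$. The \emph{head} of $c$ consists of the options with $\mu_i<m$. Its values sum to at most $m+1$. The other options form the \emph{tail}, and \emph{group} $j\ge1$ consists of those with
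\[
m(1+\eps)^{j-1}\le\mu_i<m(1+\eps)^j.
\]
Since $\eps m>1\ge\bar x_i$, the nonempty groups are $1,\dots,G_c$ for some $G_c\ge0$. Let $\tau_j$ be the retention time of the first option of group $j$. The dependence of $\tau_j$ on $c$ is suppressed.

Algorithm~\ref{alg:round} extends the retention times of some tail options. Each option keeps its helper and content, so $P$ is not affected. From now on, $L_{ct}$ refers to the current retention times and $\bar L_{ct}$ to the original ones.

\begin{algorithm}[t]
\caption{Rounding with extended retention}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE $\bar x$, $\eps$
\STATE $x\leftarrow\bar x$; give every option of each group $j$ retention $\tau_j$\label{ln:first}
\STATE make each head a block under Lemma~\ref{lem:rule}, with $V=V_c$ and bound $m+1$; declare all tails open
\WHILE{$x$ is not integral}
\FOR{each content $c$ with an open tail}
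\STATE $N_c\leftarrow$ number of fractional options in the tail
\WHILE{$G_c\ge2$ and $N_c\le4dG_c$}
\STATE put the fractional options of group $G_c$ into group $G_c-1$, with retention $\tau_{G_c-1}$; $G_c\leftarrow G_c-1$\label{ln:merge}
\ENDWHILE
\IF{$N_c>4dG_c$}
\STATE for the next move, require $\sum_iv_iy_i=0$ on each of groups $1,\dots,G_c$, for all $v\in V_c\cup\{\one\}$\label{ln:eq}
\ELSE
\STATE close the tail, and make its fractional options a block under Lemma~\ref{lem:rule}, with $V=V_c$ and bound $4d$
\ENDIF
\ENDFOR
\STATE find $y\ne0$ on the fractional coordinates that satisfies the equations of Lemma~\ref{lem:P}, Line~\ref{ln:eq}, and all blocks\label{ln:dir}
\STATE find the interval of all $\eta$ such that $x+\eta y\in P$ and $\eta y$ respects all radii
\STATE draw an endpoint $\eta$ with mean zero; $x\leftarrow x+\eta y$\label{ln:move}
\ENDWHILE
\RETURN $x$ and the retention times
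\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:round} ends after $O(HCT)$ moves with an admissible solution. For all $c$, $t$, and $v\in V_c\cup\{\one\}$, this solution satisfies
\[
L_{ct}(v)=\bar L_{ct}(v)+\Pi_{ct}(v)+\Delta_{ct}(v),
\]
where $\Pi_{ct}(v)\ge0$, $\Pi_{c1}(v)=0$, $\Pi_{ct}(\one)\le2\eps\bar n_{ct}$, and $\mathbb E\Delta_{ct}(v)=0$. Moreover, on every run, $|\Delta_{c1}(\one)|\le120$ and
\begin{align*}
|\Delta_{ct}(v)|&=O\big(\sqrt d\ln(2/\eps)\big)\quad\text{for }v\in V_c,\\
|\Delta_{ct}(\one)|&\le E,\quad\text{where }E=O\big(\ln(2d/\eps)\big).
\end{align*}
\end{lemma}

\begin{proof}
Suppose $x$ has $n\ge1$ fractional coordinates. Line~\ref{ln:eq} gives a tail at most $(d+1)G_c<N_c/2$ equations. So every block or open tail that has fractional coordinates has fewer than half as many equations. Lemma~\ref{lem:P} adds at most $n/2$. The total is less than $n$, and the direction in Line~\ref{ln:dir} exists. A tail is closed only when $G_c\le1$ and $N_c\le4d$, so the bound $4d$ is valid for its block.

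Tight constraints of $P$ stay tight. Hence the interval for $\eta$, which is bounded, has zero in its interior. At either endpoint, a further constraint of $P$ becomes tight or some block makes a full move. This bounds the number of moves. The output is admissible by Lemma~\ref{lem:P}.

Let $\Pi$ be the total change of $L$ caused by the extensions in Lines~\ref{ln:first} and~\ref{ln:merge}, and $\Delta$ the total change caused by the moves. Each move has conditional mean zero and their number is bounded, so $\mathbb E\Delta=0$. The fractional options of a group share one retention time. By Line~\ref{ln:eq}, an open tail thus contributes nothing to $\Delta$. The head contributes the displacement of a prefix. The block of a closed tail contributes either its whole displacement or nothing. For $t=1$, both blocks count in full. Lemma~\ref{lem:rule} now gives the three bounds on $\Delta$.

An extension never decreases $L_{ct}(v)$, and it does not affect slot~1. It remains to bound $\Pi_{ct}(\one)$. This is zero if the tail is empty or $t>\tau_1$. Otherwise, let $j$ be the largest index of an original group with $\tau_j\ge t$. All options preceding group $j$ cover slot $t$, so
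\[
\bar n_{ct}\ge m(1+\eps)^{j-1}.
\]
After Line~\ref{ln:first}, slot $t$ is covered by exactly the head and groups $1,\dots,j$. Their values sum to at most $m(1+\eps)^j+1\le(1+\eps)\bar n_{ct}+1$.

Among the executions of Line~\ref{ln:merge}, only the one from group $j+1$ to group $j$ affects slot $t$. It occurs at most once and extends at most $4d(j+1)$ options. As $(1+\eps)^{j-1}\ge\eps j$,
\[
1+4d(j+1)\le9dj=\eps^2mj\le\eps\bar n_{ct}.
\]
Thus $\Pi_{ct}(\one)\le2\eps\bar n_{ct}$.
\end{proof}

\subsection{Algorithm Description and Optimality}

In \eqref{eq:cost}, an error in $n_{ct}$ is multiplied by $a_r$, which may be far larger than $\sigma$. For large $d$, the error $E$ of Lemma~\ref{lem:round} is then too expensive. Algorithm~\ref{alg:all} therefore ends by correcting the counts. In Line~\ref{ln:fix} it uses
\[
\nu_{ct}=\min\{\bar n_{c1},(1+2\eps)\bar n_{ct}\}.
\]
Contents with $\bar n_{c1}=0$ are never stored and need no correction.

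\begin{algorithm}[t]
\caption{The overall algorithm}\label{alg:all}
\begin{algorithmic}[1]
\IF{$\sigma=0$}
\RETURN the solution of Lemma~\ref{lem:exact}
\ENDIF
\STATE $B\leftarrow\Lambda+\sigma\sqrt d$; $\eps\leftarrow\min\{1,B^2\}$
\STATE find $\bar x$ in the relaxation with $\Cost(\bar x)\le(1+\eps)\OPT$\label{ln:relax}
\STATE round $\bar x$ by Algorithm~\ref{alg:round}
\IF{$d>\eps^{-2}$}
\STATE draw $U$ uniformly from $[0,1)$
\STATE rank the stored copies of each content by nonincreasing retention time
\STATE in slot $t$, keep the first $\lfloor\nu_{ct}n_{c1}/\bar n_{c1}+U\rfloor$ copies of $c$\label{ln:fix}
\ENDIF
\RETURN the resulting solution
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that Algorithm~\ref{alg:all}, with its random choices made deterministically, returns in polynomial time an admissible solution $x$ of \eqref{eq:prob} with
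\[
\Cost(x)\le
\begin{cases}
\OPT,&\sigma=0,\\
\cosh\big(KB\ln(2+1/B)\big)\,\OPT,&\sigma>0.
\end{cases}
\]
For unit-size contents the solution is feasible, and hence a global optimum if $\sigma=0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exact}, we may assume $\sigma>0$. If all demands vanish, $\bar x=0$ is optimal. Otherwise $\OPT\ge e^{-\Lambda H}\max w_{rct}$. Line~\ref{ln:relax} thus asks for a convex minimization over a polytope to polynomially many bits, which the ellipsoid method provides \cite{GLS}.

The counts in Line~\ref{ln:fix} are nonincreasing in $t$ and equal $n_{c1}$ for $t=1$. They define new retention times for the same stored copies, so the output is admissible.

\emph{The errors.} We claim that, for $v\in V_c$, the output satisfies
\begin{gather}
\bar n_{ct}+Y_{ct}\le n_{ct}\le(1+2\eps)\bar n_{ct}+Y_{ct},\label{eq:n}\\
L_{ct}(v)\ge\bar L_{ct}(v)+\Delta_{ct}(v)-\xi,\label{eq:L}
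\end{gather}
where $\mathbb EY_{ct}=0$, $|Y_{ct}|=O(\ln(2/\eps))$, and $\xi\ge0$ is a number with $\sigma\xi=O(\min\{B,B^2\})$.

If $d\le\eps^{-2}$, this is Lemma~\ref{lem:round} with $Y_{ct}=\Delta_{ct}(\one)$ and $\xi=0$.

If $d>\eps^{-2}$, let $Y_{ct}$ be the corrected count minus $\nu_{ct}$. Its mean over $U$ is $\nu_{ct}\Delta_{c1}(\one)/\bar n_{c1}$, and it differs from this mean by less than one. So $\mathbb EY_{ct}=0$ and $|Y_{ct}|\le121$. Since $\bar n_{ct}\le\nu_{ct}\le(1+2\eps)\bar n_{ct}$, we obtain \eqref{eq:n}. Before the correction, the count in slot $t$ was at most
\[
\min\{\bar n_{c1}+120,\ (1+2\eps)\bar n_{ct}+E\}\le\nu_{ct}+E+120.
\]
The old and the new copies in that slot are both initial segments of the ranking. Hence at most $\xi=E+241$ copies are removed from it, and \eqref{eq:L} follows. Finally, $d>\eps^{-2}$ gives $\xi=O(\ln2d)=O(d^{1/4})$, so
\[
\sigma\xi=O(Bd^{-1/4})=O(B\sqrt\eps)=O(\min\{B,B^2\}).
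\]

\emph{The cost.} For $w_{rct}>0$, put $Z_{rct}=a_rY_{ct}+\sigma\Delta_{ct}(v^r)$. It has mean zero, and $|Z_{rct}|\le A$ for an explicit $A=O(B\ln(2/\eps))$. By convexity, $e^{-Z}\le\cosh A-Z\sinh(A)/A$ for $|Z|\le A$. Let $\bar D_{rct}$ be the term $(r,c,t)$ of the first sum in \eqref{eq:cost} at $\bar x$. By \eqref{eq:n} and \eqref{eq:L},
\begin{align}
\Cost(x)\le{}&e^{\sigma\xi}\sum_{r,c,t}\bar D_{rct}\Big(\cosh A-Z_{rct}\frac{\sinh A}{A}\Big)\notag\\
&+\sum_{c,t}f_{ct}\big((1+2\eps)\bar n_{ct}+Y_{ct}\big).\label{eq:est}
\end{align}
The mean of the right side is at most
\[
(1+\eps)(1+2\eps)e^{\sigma\xi}\cosh(A)\,\OPT.
\]
The first three factors together are $\exp(O(\min\{B,B^2\}))$. This is at most $\cosh(O(B))$, because $\ln\cosh s\ge\min\{s,s^2\}/3$ for $s\ge0$. Also $\ln(2/\eps)\le3\ln(2+1/B)$, and $\cosh s\cosh s'\le\cosh(s+s')$ for $s,s'\ge0$. So the mean obeys the stated bound.

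\emph{Removing the randomness.} After averaging over $U$, the right side of \eqref{eq:est} is an affine function of the $\Delta_{ct}(v)$ with known coefficients. Evaluate it at the changes accumulated so far. Its initial value is the mean bounded above. A move changes it by a multiple of $\eta$, so in Line~\ref{ln:move} of Algorithm~\ref{alg:round} we can pick an endpoint that does not increase it. The choice of $U$ then has at most $CT+1$ different outcomes, and we take the cheapest.
\end{proof}

\emph{Remark.} In the model of \cite{AY19}, classical marginal allocation \cite{Fox} can replace the linear programs. The $j$th copy of $c$ saves $(1-e^{-\lambda\delta})e^{-(j-1)\lambda\delta}\sum_rw_{rc}$ per slot. Select the $\min\{s,C\}H$ largest of these savings with a heap, over all $c$ and $j\le H$. In slot $t$, keep the selected copies that save more than $\alpha f(t)$. Every slot is then optimal on its own, and the counts are nonincreasing. This takes $O(RC+CT+sH\log 2C)$ operations, against $O(\max\{H^2C^2,CH^2T,CTHR\})$ in \cite{AY19}.

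\section{Performance Limits}

We evaluate Theorem~\ref{thm:main} against the best that any efficient algorithm can guarantee. We first show that both terms of $B$ are necessary, and then that overflow cannot be forbidden.

An instance of three-dimensional matching has three disjoint classes of $q$ elements each, and $N$ triples with one element from each class. Every element lies in some triple. By Petrank's gap theorem for instances with bounded occurrences \cite{Petrank}, where $N=O(q)$, there is a constant $\gamma\in(0,1)$ for which the following two cases are NP-hard to distinguish. In the \emph{yes} case, there are $q$ disjoint triples. In the \emph{no} case, every set of disjoint triples has at most $q-\gamma N$ members.

\begin{theorem}\label{thm:hard}
There is an absolute constant $\kappa>0$ such that, for all fixed $0<\sigma\le\Lambda$ and $d\ge1$, it is NP-hard to approximate \eqref{eq:prob} within $\cosh(\kappa(\Lambda+\sigma\sqrt d))$ on instances whose three parameters are at most these values. This holds with unit content and cache sizes, one slot, and no storage cost.
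\end{theorem}

\begin{proof}
We give two reductions, with gaps $\cosh(\gamma\sigma\sqrt d/16)$ and $\cosh(\gamma\Lambda/28)$. The larger gap proves the theorem with $\kappa=\gamma/45$. In both, the contents are the $N$ triples, and each requester has demand one for a single content.

\emph{First reduction.} Choose $\theta\in[\sigma/4,\sigma/2]$ with $e^{-\theta}$ rational. Let $p$ be the largest power of two with $2p-1\le d$, so $p>d/4$. We create $p$ identical \emph{teams} of helpers, each built as in \cite{LST}. In a team, an element of the first class that lies in $k$ triples has $k-1$ helpers of weight two. Every other element has one helper of weight one. The weights of a team sum to $2N$.

Let $M$ be the Sylvester Hadamard matrix of order $p$. Of the $2p$ sets $\{i:M_{ki}=1\}$ and $\{i:M_{ki}=-1\}$, $k=1,\dots,p$, exactly one is empty. For each of the other sets $Q$, content $j$ has a requester $(j,Q)$. A helper of team $i$ has intensity $\theta$ times its weight to $(j,Q)$ if its element lies in triple $j$ and $i\in Q$. For all $j$ and $i$ we add a private helper, with intensity $2\theta$ to the requesters $(j,Q)$ with $i\notin Q$. All other intensities are zero.

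We may assume that every team helper stores a triple containing its element, and that every private helper stores its own $j$, as any other choice is useless. Let $2+z_{ji}$ be the weight of the helpers of team $i$ that store $j$. Then $z_{ji}$ is an integer and $\sum_jz_{ji}=0$. Requester $(j,Q)$ has cost $\exp(-2p\theta-\theta\sum_{i\in Q}z_{ji})$.

In the yes case, each team gives every matched triple its two helpers of weight one, and every other triple one helper of weight two. Then $z=0$, and the cost is $(2p-1)Ne^{-2p\theta}$.

In the no case, fix a team $i$. Every element of the first class lies in a triple that no weight-two helper of this team stores. Choose one such triple per element. The chosen triples with $z_{ji}=0$ are stored by both of their weight-one helpers, so they are disjoint. Hence at least $\gamma N$ triples have $z_{ji}\ne0$. If $k_j\le p$ is the number of nonzero entries of $z_j=(z_{ji})_i$, we get $\sum_jk_j\ge\gamma Np$.

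Put $S_j=\sum_iz_{ji}$. Adding one for the empty set of each content,
\begin{align*}
e^{2p\theta}\Cost+N&=\sum_j\sum_{k=1}^p2e^{-\theta S_j/2}\cosh\frac{\theta(Mz_j)_k}{2}\\
&\ge2p\sum_je^{-\theta S_j/2}\cosh\frac{\theta\sqrt{k_j}}{2}.
\end{align*}
Here we used the convexity of $s\mapsto\cosh\sqrt s$ and $\|Mz_j\|^2=p\|z_j\|^2\ge pk_j$. As $s\mapsto\ln\cosh\sqrt s$ is concave and vanishes at zero, the last hyperbolic cosine is at least $\cosh(\theta\sqrt p/2)^{k_j/p}$. Since $\sum_jS_j=0$, the inequality of arithmetic and geometric means gives
\begin{align*}
e^{2p\theta}\Cost+N&\ge2pN\cosh(\theta\sqrt p/2)^\gamma\\
&\ge2pN\cosh(\gamma\theta\sqrt p/2),
\end{align*}
where the last step uses the convexity of $\ln\cosh$. The cost thus exceeds that of the yes case by a factor of at least $\cosh(\gamma\theta\sqrt p/2)\ge\cosh(\gamma\sigma\sqrt d/16)$.

\emph{Second reduction.} Choose $0<\theta\le\min\{\sigma,\Lambda/4\}$ with $e^{-\theta}$ rational. Let $k\ge1$ be the largest integer with $(3k+1)\theta\le\Lambda$, and put $a=3k\theta\ge3\Lambda/7$. Each content has one requester. Each element has $k$ helpers. These have intensity $a+\theta$ to the requesters of the triples containing the element, and $a$ to all others. A further $(N-q)(3k+1)$ helpers have intensity $a$ to everyone.

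We may assume that all $N(3k+1)-q$ helpers store a content. Suppose $n_j$ helpers store $j$, of which $3ky_j$ belong to elements of $j$. Then $y_j\in[0,1]$. With $z_j=n_j+y_j-(3k+1)$,
\[
\Cost=e^{-a(3k+1)}\sum_je^{-az_j},\quad \sum_jz_j=\sum_jy_j-q\le0.
\]
In the yes case, give each matched triple the $3k$ helpers of its elements, and each other triple $3k+1$ of the further helpers. Then $z=0$.

Consider the no case. A triple with $y_j>5/6$ has more than half of the helpers of each of its elements. Such triples are disjoint, so there are at most $q-\gamma N$ of them. Every other triple has $y_j\le5\min\{y_j,1-y_j\}\le5|z_j|$, because $z_j-y_j$ is an integer. Therefore
\[
q-\sum_j|z_j|\le\sum_jy_j\le q-\gamma N+5\sum_j|z_j|,
\]
and $\sum_j|z_j|\ge\gamma N/6$. As $\sum_jz_j\le0$, the average of $\max\{-z_j,0\}$ is at least $\gamma/12$. For all real $s$ we have $e^s\ge s+\cosh(\max\{s,0\})$. Jensen's inequality now gives
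\[
\frac1N\sum_je^{-az_j}\ge\cosh\frac{\gamma a}{12}\ge\cosh\frac{\gamma\Lambda}{28}.\qedhere
\]
\end{proof}

In the second reduction, all intensities lie in $\{a,a+\theta\}$, and $\theta$ may be arbitrarily small. So a network with many helpers and nearly equal rates cannot, in the worst case, be solved nearly optimally.

\begin{theorem}\label{thm:sizes}
Fix $\Lambda>0$. If content sizes may differ and \eqref{eq:cap} must hold exactly, it is NP-hard to approximate \eqref{eq:prob} within $e^{\Omega(\Lambda\sqrt C)}$ on instances with intensities at most $\Lambda$. This holds with $d=1$, two content sizes, equal cache sizes, one slot, and no storage cost.
\end{theorem}

\begin{proof}
For a coloring $\chi$ by $\pm1$, let $\chi(S)$ be the sum of the colors in $S$. By \cite{CNN}, given $k=O(n)$ sets on $n$ elements, the following two cases are NP-hard to distinguish. Either some coloring has $\chi(S)=0$ for all the sets, or every coloring has $|\chi(S)|=\Omega(\sqrt n)$ for one of them. Add $n$ elements that lie in no set, and call the enlarged ground set $X$. In the first case we can then also have $\chi(X)=0$.

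The helpers are the elements of $X$, each with cache size $2k$. Create a content of size one for each given set and for each complement in $X$ of a given set. Create a content of size $2k$ for $X$ itself. Choose $\theta\in[\Lambda/2,\Lambda]$ with $e^{-\theta/2}$ rational. The content of a set $S$ has one requester, with demand $e^{\theta|S|/2}$, intensity $\theta$ to the helpers in $S$, and intensity zero to the others.

We may assume that each helper stores either all small contents ($\chi=1$) or the large one ($\chi=-1$). Summing over the given sets,
\[
\Cost=e^{\theta\chi(X)/2}+\sum_S\big(e^{-\theta\chi(S)/2}+e^{-\theta\chi(X\setminus S)/2}\big).
\]
In the first case, $\OPT\le2k+1=C$. The numbers $\chi(X)$, $-\chi(S)$, and $-\chi(X\setminus S)$ sum to zero. In the second case, the largest of them is therefore $\Omega(\sqrt n)$ for some $S$, and $\OPT\ge e^{\Omega(\Lambda\sqrt n)}$. As $C=O(n)$, the result follows for large $n$.
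\end{proof}

\section{Conclusions}

We have extended the theorem of \cite{AY19} to unequal cache sizes, contact rates, and content sizes. For unit-size contents, the optimum remains computable in polynomial time whenever the rate depends only on the requester. Once the rate may also depend on the helper, the achievable ratio and the hardness bound are both $e^{\Theta(B)}$ for $B=\Lambda+\sigma\sqrt d\ge1$. Unequal content sizes admit the same guarantees with an overflow below the largest content size. Without overflow they admit no ratio in terms of $B$, unless P${}={}$NP.

Two questions remain. For $B<1$, the excess of our ratio over one is $O(B^2\ln^2(2/B))$, whereas the lower bound is $\Omega(B^2)$. Also, the constant $K$ given by the proof is large, and we have not evaluated the algorithm numerically, so its merit on measured mobility traces is still to be determined.

\end{document}
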